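# Approximating all load patterns in unit job scheduling with block-type conflict graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit time jobs are to be divided among parallel machines so that no machine receives two jobs adjacent in a given block graph. Such a division is a proper coloring, and its *pattern* is the sorted sequence of the sizes of its color classes. We ask whether all patterns of a block graph can be approximated at once, with no bound on the number of colors, and we show that they can. For every fixed $\varepsilon>0$, a deterministic polynomial time algorithm lists colorings so that every pattern $\lambda$ of the graph is matched by a listed pattern $\lambda'$ with $\lambda'_i\le(1+\varepsilon)\lambda_i$ for all $i$. The degree of the polynomial has to grow with $1/\varepsilon$.

The list does not depend on the machines. Nevertheless, it yields a nearly optimal schedule for every set of uniform machines on which a schedule exists. In particular, $Q|G=\textit{block graph},p_j=1|C_{\max}$ has a PTAS, which settles an open problem of Furmańczyk, Pikies, Sokołowska and Turowski. We also obtain a PTAS for the total completion time and for the $\ell_p$ norms of the machine completion times. All results concern unit time jobs.

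---

A company is preparing a course for its whole staff. People from one team, including its leader, must have different instructors. The division into classes has to be approved well in advance, but the instructors will be hired at the last moment, so neither their number nor their pace is known. No single plan suits every outcome: equal classes are right for equal instructors, and wrong if one instructor is much faster than the rest. The company would therefore like to approve a catalogue of plans. Can the catalogue be

1. short,
2. quick to compute, and
3. certain to contain a nearly optimal plan, whoever is hired?

Formally, we have $n$ unit time jobs, which are the vertices of a *conflict graph* $G$. A schedule assigns them to $m$ *uniform machines* with speeds $s_1\ge\dots\ge s_m$, so that adjacent jobs get different machines. A machine of speed $s$ with $\ell$ jobs finishes at time $\ell/s$, and the makespan $C_{\max}$ is the latest finishing time. In the three-field notation, $Q$ stands for uniform machines and $P$ for identical ones. The graph $G$ is always a *block graph*, that is, its maximal 2-connected subgraphs are cliques. Its maximal cliques, called *blocks*, model the teams.

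All colorings are proper. The *pattern* of a coloring is the sequence $\lambda_1\ge\lambda_2\ge\cdots$ of the sizes of its color classes, padded with zeros. A list of colorings is *$\varepsilon$-complete* if for every pattern $\lambda$ of $G$ it contains a coloring whose pattern $\lambda'$ satisfies
$$\lambda'_i\le(1+\varepsilon)\lambda_i\qquad\text{for all }i.$$
Thus no extra color is allowed, and a class with fewer than $1/\varepsilon$ vertices may not grow at all. Our catalogue is an $\varepsilon$-complete list.

We use the following form of the block-cut tree. Root every component of $G$ at a vertex. In a block with at least two vertices, the vertex nearest to the root is the *top*, and the other vertices form a *group*. The root of each component forms a one-element group, whose top is a common dummy vertex. The tree $\mathcal T$ has the vertices and the groups as its nodes. The parent of a vertex is its group, and the parent of a group is its top. Two vertices of $G$ are adjacent exactly when they share a group or one is the top of the other's group. The dummy vertex is never colored or counted.

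## 1 Previous work and our results

Scheduling with a conflict graph was developed by Bodlaender, Jansen and Woeginger [5]. For unit jobs on identical machines, the problem is polynomial on forests [1] and on graphs of bounded treewidth [4]. On block graphs it is strongly NP-hard, by the results of Gomes, Lima and dos Santos on equitable coloring [10]. On uniform machines, unit jobs can be scheduled optimally if $G$ is a disjoint union of cliques [14]. For bipartite graphs, Pikies and Furmańczyk [16] excluded the ratio $O(n^{1/2-\varepsilon})$ already on three machines, unless P = NP. Colorings with prescribed class sizes and a fixed number of colors were studied by Bentz [2].

The closest work is that of Furmańczyk, Pikies, Sokołowska and Turowski [8]. They compute all patterns of a block graph whose entries are bounded by a constant, and derive a PTAS for unit jobs on identical machines. For uniform machines, their algorithms need a bounded number of cut-vertices, blocks or machines. They ask whether $Q|G=\textit{block graph},p_j=1|C_{\max}$ has a PTAS.

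We ask for more: an approximation of the whole set of patterns. This is an approximate Pareto set in the sense of Papadimitriou and Yannakakis [15]. Their general size bound is polynomial only for a fixed number of objectives, whereas we have up to $n$. We prove that an $\varepsilon$-complete list can be computed in polynomial time for every fixed $\varepsilon$, and the PTAS follows.

| Problem (unit jobs) | Status | Reference |
|---|---|---|
| $P$, block graph, $C_{\max}$ | strongly NP-hard | [10] |
| $P$, block graph, $C_{\max}$ | PTAS | [8] |
| $Q$, disjoint cliques, $C_{\max}$ | polynomial | [14] |
| $Q$, block graph with $O(1)$ cut-vertices, $C_{\max}$ | polynomial | [8] |
| Block graph, all patterns with entries $O(1)$ | polynomial | [8] |
| **Block graph, $\varepsilon$-complete list, fixed $\varepsilon$** | **polynomial** | **Theorem 5.1** |
| **$Q$, block graph, $C_{\max}$, $\sum C_j$ or $\ell_p$ norm** | **PTAS** | **Theorem 5.2** |

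*Table 1: Known results and, in bold, the results proved here.*

In Section 2 we reduce the problem to labeling $\mathcal T$ under $d=\Theta(\log n)$ budget constraints. Dynamic programming with trimming, recalled in Section 3, would take time $(\log n)^{O(d)}=n^{O(\log\log n)}$ on this problem. Section 4 removes the factor $\log\log n$ in two steps. We first show that the places where a good solution spends most of its budgets can be roughly located in advance. This lets us add partial solutions in an order unrelated to $\mathcal T$. We then show that, in a suitable order, the partial sums need only $O(1)$ bits per budget on average. Section 5 derives the scheduling results.

Several ingredients are borrowed. Geometric rounding of capacities is in the spirit of Hochbaum and Shmoys [11]. Storing small color classes up to symmetry comes from [8], and trimming on a decomposition of logarithmic depth follows Lampis [12]. We also use Blackwell's averaging argument [3] and the rounding of basic solutions as in [13]. Reordering summands to control partial sums is known from integer programming [7] and knapsack algorithms [6]. Here it serves to control their precision.

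Throughout Sections 2–4, $\varepsilon$ is a power of two below a small absolute constant. We assume that $n$ is large in terms of $\varepsilon$, since otherwise all colorings can be listed. The notation $O(\varepsilon)$ hides absolute constants, while all other hidden constants may depend on $\varepsilon$. Logarithms are binary, $x^+=\max(x,0)$, and vectors are compared coordinatewise. A scalar added to or compared with a vector applies to every coordinate. We put
$$\Lambda=\lceil\log^3n\rceil,\qquad \Gamma=2^{\lceil\sqrt{\log n}\rceil},\qquad T=\lceil\log^{1/4}n\rceil .$$

## 2 Zones of colors

### 2.1 Profiles and labelings

The *grid* starts at $1/\varepsilon$, and the grid value following $c$ is $\lceil(1+\varepsilon)c\rceil$. Consecutive values have ratio between $1+\varepsilon$ and $1+2\varepsilon$. Hence the grid values not exceeding $c$ sum to at most $2c/\varepsilon$.

A *profile* is a set of colors with positive integer capacities of total at most $2n$. A color is *small* if its capacity is below $1/\varepsilon$. The other colors have capacities on the grid and are partitioned into *zones*.

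A zone is either a single color or *wide*. A wide zone consists of *tiers* $1,\dots,h$, where tier $g$ has $m_g\ge1/\varepsilon$ colors of capacity $c_g$, and $c_1>\dots>c_h$. Every tier $g<h$ must *point to* a tier $g'>g$ with
$$c_g\le\varepsilon^2m_{g'}c_{g'}.\tag{1}$$

Let $M_z$ be the number of colors in zone $z$. Let $\tau_z(j)$ be their total capacity after the $j$ largest are removed, and write $\tau_z=\tau_z(0)$. Let $\rho_z\ge M_z$ be $\tau_z$ divided by the least capacity in $z$. We require two more properties of a profile, with the constants supplied by the proof of Lemma 2.1.

- **(a)** There are $O(\log n)$ zones, and $\prod_z\rho_z=n^{O(1)}$.
- **(b)** For all $t>0$ and $R\ge\log n$, only $O(\log R)$ zones have $\tau_z\in[t,Rt]$.

A *labeling* gives every vertex a label, which is a zone or a small color. Every block may have at most $M_z$ vertices labeled $z$. Every small color must be used on an independent set no larger than its capacity, and we put $M_\ell=1$ for a small color $\ell$. For a group $A$, let $x_{A,\ell}$ count its vertices with label $\ell$.

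The *thresholds* of zone $z$ are defined as follows. The first is $0$. The threshold following $j$ is the least $j'<M_z$ with $\tau_z(j')<\tau_z(j)/(1+\varepsilon)$, if there is one. The *cost* of a labeling is the vector with one coordinate for each zone $z$ and each of its thresholds $j$:
$$\varphi_{z,j}=\sum_A\frac{(x_{A,z}-j)^+}{\tau_z(j)}.$$
By (a) there are $O(\log n)$ coordinates. We add zero coordinates so that their number is $d=\Theta(\log n)$.

### 2.2 Converting patterns to labelings

**Lemma 2.1.** *A set of profiles with the following property can be listed in polynomial time. For every pattern $\lambda$ of $G$, some listed profile has one color of capacity at most $(1+2\varepsilon)\lambda_i$ for each nonzero $\lambda_i$, has no other colors, and admits a labeling of cost at most $1+5\varepsilon$.*

*Proof.* We construct a suitable profile from $\lambda$ and describe it with $O(\log n)$ bits. The algorithm tries all descriptions.

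*Forming the zones.* Take the entries of $\lambda$ as capacities, and round those that are at least $1/\varepsilon$ up to the grid. If fewer than $1/\varepsilon$ colors have a given grid value, each of them is a zone. The remaining grid values give tiers, ordered by decreasing capacity. Put $W_g=m_gc_g$. End a wide zone at tier $g$ if $c_g>\varepsilon^3W_{g'}$ for all $g'>g$.

Every other tier $g$ has a later tier $g'$ with $c_g\le\varepsilon^3W_{g'}$. No zone ends strictly between $g$ and $g'$, so they are in the same zone.

Suppose a wide zone has $h$ tiers and last capacity $c$, and the preceding wide zone has last capacity $c'$. Then $c\le\tau_z\le hc'/\varepsilon^3$. Thus $\rho_z\le2^hc'/(\varepsilon^3c)$. The product of these bounds telescopes, and the first wide zone has $\rho_z\le2n$, which gives (a).

If several wide zones have $\tau_z\in[t,Rt]$, then all but the last of them end in distinct grid values between $t/O(\log n)$ and $Rt$. Each grid value also gives fewer than $1/\varepsilon$ single-color zones. This proves (b). Both arguments survive the next step, which only lowers capacities and keeps the last capacity of each zone.

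*Rounding the tier sizes.* Consider a wide zone with tiers $1,\dots,h$. Let $[w]$ be the largest power of two not exceeding $w$, and put
$$a_h=[c_h],\qquad a_{g-1}=\max([W_g],a_g/2),\qquad q_g=\lceil\max(1/\varepsilon,\ \varepsilon a_g/c_g)\rceil .$$
Process $g=1,\dots,h-1$ in turn. Of the colors currently in tier $g$, keep the largest possible multiple of $q_g$. Hand the remaining ones, taken from the end, down to tier $g+1$. The colors handed down had total capacity at most $c_g/\varepsilon+\varepsilon a_g$. Every tier ends up empty, and is dropped, or has at least $1/\varepsilon$ colors.

To check (1) for $g<h$, take $g'>g$ in the zone with the largest $W_{g'}$. Then $c_g\le\varepsilon^3W_{g'}$. Tier $g'$ hands down capacity at most $(\varepsilon^2+\varepsilon)W_{g'}\le W_{g'}/2$, so (1) holds.

Next, suppose that color $j+1$ was originally in tier $g$. If $g=h$, then $\tau_z(j)$ is unchanged. Otherwise it decreases by at most
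$$\sum_{k=g}^{h-1}\Big(\frac{c_k}{\varepsilon}+\varepsilon a_k\Big)\le\frac{2c_g}{\varepsilon^2}+2\varepsilon\sum_{k>g}W_k\le4\varepsilon\,\tau_z(j).$$
Take a coloring with pattern $\lambda$, and replace each color that is not small by its zone. A group has at most $j$ vertices on the first $j$ colors of a zone. Hence $\sum_A(x_{A,z}-j)^+$ is at most the old value of $\tau_z(j)$, and the cost is at most $1/(1-4\varepsilon)\le1+5\varepsilon$.

*The description.* The small colors take $O(\log n)$ bits. The single-color zones, the tier capacities and the zone boundaries take $O(1)$ bits per grid value.

In a wide zone, the ratios $2a_{g-1}/a_g$ are positive integers with product at most $2^{h+1}\rho_z$, where $\rho_z$ is taken before the rounding. They determine all $q_g$. With $q_0=0$, the new size of tier $g<h$, divided by $q_g$, is an integer not exceeding $(m_g+q_{g-1})/q_g=O(a_{g-1}/a_g)$. These numbers and $M_z$ determine the zone and take $O(h+\log\rho_z)$ bits. By (a), the total is $O(\log n)$. ∎

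### 2.3 Converting labelings to colorings

We use two known facts.

- *The Gale–Ryser theorem* [9]. Let $x_A\le M$ and $c_1\ge\dots\ge c_M$ be nonnegative integers with $\sum_A(x_A-j)^+\le\sum_{i>j}c_i$ for $0\le j<M$. Then a flow computation finds sets $S_A\subseteq\{1,\dots,M\}$ with $|S_A|=x_A$ such that each $i$ lies in at most $c_i$ of them.
- *The greedy bound* [8, Section 2.3]. Let $k\ge2$. A block graph with $N$ vertices and no clique larger than $k$ can be $k$-colored in polynomial time with classes of size at most $\lceil N/(k-1)\rceil$.

**Lemma 2.2.** *A labeling of cost $1+O(\varepsilon)$ can be converted in polynomial time into a coloring in which a color of capacity $c$ is used at most $(1+O(\varepsilon))c$ times.*

*Proof.* Only wide zones need attention, and each is treated separately. By the choice of thresholds, $\sum_A(x_{A,z}-j)^+\le(1+O(\varepsilon))\tau_z(j)$ for every $j<M_z$. The Gale–Ryser theorem gives sets $S_A$ of colors that exceed the capacities by a factor $1+O(\varepsilon)$. Rounding the enlarged capacities to integers is harmless, because they are at least $1/\varepsilon$. Distribute the vertices of $A$ labeled $z$ among the tiers according to $S_A$.

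Now visit the groups from the root down. Call a tier *full* for $A$ if it is contained in $S_A$. The block of $A$ has more than $m_g$ vertices in tier $g$ only if $g$ is full and the top of $A$ is in $g$. In that case, follow the pointers from $g$ to the first tier that is not full, and move one vertex of $A$ from $g$ to it. If all tiers on the way are full, including $h$, use any tier that is not full. One exists because $x_{A,z}<M_z$.

A tier $g$ is full for at most $2c_g$ groups. Therefore a tier $g'$ receives at most
$$2c_h+\sum_{g\text{ points to }g'}2c_g=O(\varepsilon)\,m_{g'}c_{g'}$$
moved vertices, by (1) and $m_{g'}\ge1/\varepsilon$. Each tier $g$ now induces a block graph with at most $(1+O(\varepsilon))m_gc_g$ vertices and no clique larger than $m_g$. The greedy bound finishes the proof, since $m_g,c_g\ge1/\varepsilon$. ∎

## 3 Few budget constraints

The *family* of a node of $\mathcal T$ consists of the node and its children. A node is *open* for a set $U$ of nodes if its family meets both $U$ and the complement of $U$. A node open for a union, intersection or difference of two sets is open for one of them.

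A *partial labeling* of $U$ gives a label to each vertex whose family meets $U$. It also gives an integer count vector $x_A$, with $0\le x_{A,\ell}\le M_\ell$, to each group $A\in U$. The *balance* of a group $A$ is $x_A$ (or zero, if $A\notin U$) minus the label counts of the vertices of $A$ that lie in $U$. We require that:

- $x_{A,\ell}<M_\ell$ if $A\in U$ and the top of $A$ has label $\ell$;
- the balance is zero for groups that are not open, and its $\ell$-th entry lies in $[-M_\ell,M_\ell]$ for open groups;
- the vertices in $U$ respect the capacities of the small colors.

The cost is the sum of the contributions of the groups in $U$. For $U=\mathcal T$ we recover labelings.

The *signature* records the labels of the open vertices, the balances of the open groups, and the number of vertices of $U$ with each small color. Partial labelings of disjoint sets can be combined exactly when they agree on common open vertices and the sums of their balances and small color counts satisfy the requirements above. This condition, and the resulting signature, depend only on the two signatures.

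We store signatures up to permutations of small colors of equal capacity. Suppose there are $O(T)$ open vertices and $O(1)$ open groups. Then the number of signatures is polynomial, for the following reasons.

- The zone entries of the balances have $n^{O(1)}$ values, by (a).
- The labels of the open vertices, together with the data of the small colors they use, have $(\log n)^{O(T)}$ values up to symmetry.
- Each other small color is in one of $O(1)$ states, and it suffices to count the colors in each state.

The same count applies to pairs of signatures under a common permutation. Hence all ways of combining two stored signatures can be enumerated in polynomial time. Stored partial labelings are permuted accordingly.

**Lemma 3.1.** *Let $U$ have $O(T)$ open vertices and $O(1)$ open groups. Let $g_1,\dots,g_r$, where $r\le\log^{3/4}n$, be nonnegative polynomial time computable functions of a count vector, symmetric in the small colors. Suppose that some partial labeling with a given signature has $\sum_{A\in U}g_k(x_A)\le1$ for all $k$. Then one with the same signature and all sums at most $1+\varepsilon$ can be found in polynomial time.*

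*Proof.* Attach the children of every node along a path of auxiliary nodes, which gives a tree of maximum degree three. Split it recursively by deleting edges, balancing alternately the number of nodes and the number of outgoing edges. This standard procedure reaches single nodes in $H=O(\log n)$ rounds, and every part has $O(1)$ outgoing edges. So every part has $O(1)$ open nodes. Intersect all parts with $U$.

Add $\varepsilon/(6n)$ to each of the $r$ sums for every node of $U$, which adds at most $\varepsilon/2$ in total. Combine partial labelings from the bottom up, discarding those with a sum above $2$. For each part and signature, keep one representative for each vector of sums rounded to powers of $1+\varepsilon/(8H)$. There are $(\log n)^{O(r)}=n^{o(1)}$ such vectors. Each round loses a factor of at most $1+\varepsilon/(8H)$, so the final sums are at most $1+\varepsilon$. ∎

## 4 Logarithmic number of budget constraints

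Fix a profile that admits a labeling of cost at most $1+5\varepsilon$. Our goal is to find a labeling of cost $1+O(\varepsilon)$.

### 4.1 Locating the cost

For a zone $z$ put
$$f_z(x)=\sum_{j\text{ threshold of }z}\frac{(x-j)^+}{\tau_z(j)}.$$
We call $f_z(x)$ the *level* of the $x$-th color of $z$, and $f_z(x_{A,z})$ the level of the group $A$ in $z$. The *mass* of a group is the sum of its levels. A labeling of cost at most $2$ has total mass at most $2d$. We have
$$f_z(1)=1/\tau_z,\qquad f_z(x+1)\le5f_z(x)\quad(1\le x<M_z).\tag{2}$$
Indeed, $f_z(x+1)\le2f_z(x)+1/\tau_z(x)$. The $x$-th color has capacity at most $\tau_z(x)$, either by (1) or because it is in the last tier. So the last threshold $j<x$ has $\tau_z(j)\le(1+\varepsilon)\tau_z(x-1)\le3\tau_z(x)$, which gives $1/\tau_z(x)\le3f_z(x)$.

Small colors tolerate no overload, so we deal with them first. The next lemma shows that if they occur in many groups, then high levels can be almost eliminated.

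**Lemma 4.1.** *There are an integer $1\le b\le n$, a set of at most $16/\varepsilon$ exceptional groups, and a labeling of cost at most $1+5\varepsilon+2d/\Lambda$ with the following properties, where $\alpha=8d/(\varepsilon b)$.*

1. *At most $2b$ groups contain a vertex with a small color.*
2. *If a nonexceptional group has level at least $5\alpha$ in a zone $z$, then it has exactly one vertex in $z$, and $z\in Z_b$. Here $Z_b$ is a set of $O(\log\Lambda)$ zones computable from $b$ and the profile.*

*Proof.* Among the labelings of cost at most $1+5\varepsilon$, choose one minimizing $\sum x_{A,z}^2$, the sum being over groups and zones. Let $b$ be the number of groups containing a small color, or $1$ if there are none.

Call a zone *scarce* if $1/\tau_z\ge5\alpha$. If there are at most two scarce zones, they form $Z_b$. Otherwise let $z_1,z_2$ be the scarce zones with the two largest capacities $\tau_{z_1}\ge\tau_{z_2}$, and let $Z_b$ consist of the scarce zones with $\tau_z\ge\tau_{z_2}/\Lambda$. By (b), $|Z_b|=O(\log\Lambda)$.

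If $5\alpha>2d$, there is nothing more to prove. So assume that $b\ge20/\varepsilon$.

*Donors.* At most $\varepsilon b/4$ groups have mass at least $\alpha$. Hence at least $b/2$ groups contain a vertex with a small color whose own group and child groups all have mass below $\alpha$. Pick one such vertex from each of these groups. Keep at least $\varepsilon b/2$ of them with distinct colors, and then at least half of those with equal depth in $\mathcal T$ modulo $4$. We get $N\ge\varepsilon b/4\ge5$ pairwise nonadjacent *donors*. Their $N$ color classes contain at most $N/\varepsilon$ vertices.

Call a group exceptional if one of its vertices has neighbors in at least $N/2$ of these classes. At most one such neighbor is the top of the group. So at least $N/8$ of them lie in the group itself, or at least $N/8$ lie in the child groups of that vertex. Each possibility accounts for at most $8/\varepsilon$ groups.

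*Counts above one.* Suppose that a nonexceptional group $A$ has $x=x_{A,z}\ge2$ and $f_z(x)\ge5\alpha$. Take $v\in A$ labeled $z$, and a donor $v'$ whose class contains no neighbor of $v$. By (2), the group of $v'$ and each of its child groups have at most $x-2$ vertices labeled $z$. Exchanging the labels of $v$ and $v'$ therefore gives a labeling. By convexity its cost is no larger and its sum of squares is smaller, a contradiction. Thus a nonexceptional group reaches level $5\alpha$ only through a single vertex in a scarce zone.

*Scarce zones outside $Z_b$.* If there are such zones, they hold at most $2d\tau_{z_2}/\Lambda\le N/2$ vertices. For each of these vertices that lies in a nonexceptional group, choose a separate donor whose class contains none of its neighbors. Give the vertex the donor's color. Give the donor one of the labels $z_1,z_2$ that differs from the label of the top of its group.

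Neither $z_1$ nor $z_2$ occurred in the donor's group or child groups, and donors are nonadjacent. So the result is a labeling. Only the coordinates $(z_1,0)$ and $(z_2,0)$ grow, each by at most $2d/\Lambda$. At most $N/2\le b$ further groups receive a small color. ∎

We will use a standard separator construction. Given weights of total $W$ on $\mathcal T$ and $\eta>0$, go from the bottom up and select a node whenever the weight remaining in its subtree reaches $\eta$, then remove that subtree. Add the root and close the set under lowest common ancestors. The resulting *$\eta$-separator* $S$ has at most $2W/\eta+2$ nodes. Every component of $\mathcal T-S$ weighs less than $\eta$. By the closure property, it has one neighbor in $S$ above it and at most one below it.

For a set $K$ of *tracked* coordinates, the *free mass* of a group or partial labeling is the sum of its cost coordinates outside $K$.

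**Lemma 4.2.** *In polynomial time one can list pairs $(K,\mu)$, where $|K|=O(\sqrt{\log n}\,(\log\log n)^2)$ and $\mu$ gives the groups nonnegative weights of total $O(\Gamma\log^3n)$. For one of these pairs there is a labeling of cost at most $1+6\varepsilon$ in which every group $A$ has free mass at most $\mu(A)$.*

*Proof.* Try all choices of $b$ and of the exceptional groups. Consider the choice from Lemma 4.1, and let $\sigma$ be the labeling given there.

*Tracked coordinates.* A *scale* is a power of two. A scale $a$ is *good* if at least two colors have levels in $[a/\Gamma,a/\Lambda]$. A color is *exposed* if its level lies in $[a,2a)$ for a scale $a$ that is not good. Let $K$ contain $(z,0)$ for all $z\in Z_b$. Whenever the $x$-th color of $z$ is exposed, let $K$ also contain all coordinates $(z,j)$ with $j<x$.

For an exposed color we have $f_z(x)<10\Lambda f_z(1)$. Otherwise (2) would give two levels of $z$ in $[a/(25\Lambda),a/\Lambda]$. Since $1/\tau_z(j)\le f_z(x)$ for thresholds $j<x$, each zone contributes $O(\log\Lambda)$ coordinates to $K$.

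Consider the exposed colors with levels in an interval $[t,\Gamma t)$, and let $t'$ be the second smallest of these levels, if there are two. None of the levels reaches $2\Lambda t'$, as its scale would then be good. So, apart from the first color, their zones have $1/\tau_z\in[t'/(10\Lambda),2\Lambda t']$. By (b) there are $O(\log\Lambda)$ such zones. All levels of colors lie between $1/(2n)$ and $dn$, a range covered by $O(\sqrt{\log n})$ such intervals. This proves the bound on $|K|$.

*A reference labeling.* Define the weight of a group as its mass, plus $1/b$ if it contains a small color. The total weight of $\sigma$ is at most $2d+2$. By Lemma 3.1 we can compute a labeling $y$ of total weight $O(d)$.

For each good scale $a\le\min(5\alpha,2d)$, put $\eta=a/(5^5\Gamma)$ and take an $\eta$-separator for the weights of $y$. It has $O(d\Gamma/a)$ nodes. Add to it all neighbors in $\mathcal T$ of its groups. This preserves closure under lowest common ancestors.

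Call the components of the remaining forest *pieces*. A piece has at most two neighbors, an upper and possibly a lower *border*, and both are vertices. Let $C_a$ consist of the groups of the separator and the parents of all lower borders. A lower border belongs to the original separator or is the top of one of its groups. Therefore $|C_a|=O(d\Gamma/a)$.

*Modifying $\sigma$.* Process these scales in decreasing order. At scale $a$, take every piece $D$ containing a group with a level at least $a$. As long as the cost is at most $2$, there are at most $2d/a$ such pieces. Give the vertices of $D$ their labels from $y$, and keep the labels of the borders. Since $\eta<1/b$, no vertex of $D$ receives a small color.

Only the blocks of groups in $D$ are affected, and each border lies in just one of them. The borders alone satisfy the block constraints, and so do the vertices of $D$ alone. Hence all violations disappear after erasing the labels of at most two vertices of $D$, at most one per border. We relabel these vertices using the two colors that make $a$ good.

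- Suppose one of the two colors lies in a wide zone $z$. By (2) and the choice of $\eta$, every group of $D$ has at most $M_z-5$ vertices labeled $z$ in $y$. This leaves room for the top, the borders and both erased vertices. We give the erased vertices the label $z$.
- Otherwise both colors are single-color zones, and $y$ does not use them in $D$. A border carrying one of them causes no erasure. So the erased vertices can receive distinct ones that no border uses.

To bound the new cost, take a group of $D$ and a zone $z$, and let $x$ be the corresponding count in $y$. The new count is at most $x+3$.

- If $x\ge1$, the new level is at most $125f_z(x)$. These levels sum to at most $125\eta$.
- If $x=0$ and $z$ was used for relabeling, the new level is at most $25a/\Lambda$. It is nonzero for at most three such pairs.
- Otherwise only the lower border can contribute, so the count is no larger than before the modification.

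Thus one piece raises each coordinate by at most $76a/\Lambda$. All pieces at all $O(\log n)$ scales raise it by $O(d\log n/\Lambda)=o(1)$, and the cost stays below $1+6\varepsilon$.

After scale $a$, only groups in $C_a$ have a level at least $a$. Any level increased at scale $a$ ends up below $a$. So this property is preserved at later scales, and so is property 2 of Lemma 4.1.

*The weights.* Put $\mu(A)=\sum_{a:\,A\in C_a}2da$, plus $2d$ if $A$ is exceptional. The total is $O(\Gamma\log^3n)$. Let a nonexceptional group $A$ have a final level in $[a,2a)$ in some zone. If $a$ is not good, or $a>5\alpha$, this level contributes only to tracked coordinates. Otherwise $A\in C_a$. Since there are at most $d$ zones, the free mass of $A$ is at most $\mu(A)$. For exceptional groups the bound is immediate. ∎

### 4.2 Merging many cost vectors

Let $C$ be a large constant depending on $\varepsilon$. A vector in $\mathbb R^d$ is *short* if it equals $2^{-e}(V+t)$, where

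- $V\ge0$ is a vector whose coordinates have binary expansions of total length at most $Cd$;
- $e$ is an integer with $|e|\le C\log n$;
- $t\in[0,n]$ is a scalar multiple of $2^{-\lceil C\log n\rceil}$.

There are $n^{O(1)}$ short vectors. Rounding every partial sum to constant precision would lose a constant factor at each level of a summation tree. The next lemma avoids this accumulation by choosing both the tree and the precision of each coordinate.

**Lemma 4.3.** *Let $w_1,\dots,w_r\in\mathbb R^d$ satisfy $w_i\ge n^{-2}$ and $w=\sum_iw_i\le2$. There is a binary tree with leaves $1,\dots,r$ and a short vector at every node, such that the vector at leaf $i$ is at least $w_i$, the vector at an inner node is at least the sum of those at its children, and the vector at the root is at most $w+28\varepsilon\|w\|_1/d$.*

*Proof.* Scale by a power of two so that $d/4<\|w\|_1\le d/2$. It suffices to achieve an error of $7\varepsilon$.

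Give item $i$ the *rank* $k$ for which $d2^{-k-1}<\|w_i\|_1\le d2^{-k}$. If $r_k$ items have rank $k$, then $\sum_kr_k2^{-k}\le1$. The largest rank $J$ is $O(\log n)$. Round the items of rank $k$ up to multiples of $\varepsilon2^{-k}$. This adds at most $\varepsilon$ to $w$. From now on $\|w\|_1\le d$, and an item of rank $k$ has norm at most $2d2^{-k}$.

*A random tree.* Take a complete binary tree of depth $J$ whose root holds all items. A node at depth $j$ removes its item of rank $j$, if it has one. It pairs its other items within each rank, pairing a leftover item with the zero vector. For each pair, an independent fair coin decides which member goes to which child.

A node at depth $j$ holds at most $\lceil r_k2^{-j}\rceil$ items of rank $k\ge j$. In particular, it holds at most one of rank $j$. Let $Y$ be $2^j$ times the sum of its items. Then $\|Y\|_1\le6d$. If $Y'$ is the value after the removal, the children have the values $Y'\pm\Delta$, where $\Delta$ is $2^j$ times the signed sum of the differences within the pairs.

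For a coordinate $s$ and $\delta>0$, given the items of the node,
$$\mathbb E\min(\Delta_s^2,\delta^2)\le\sum_{i\text{ held}}\min(4^jw_{i,s}^2,\delta^2).$$
This is trivial if some $2^jw_{i,s}\ge\delta$, and otherwise it follows by computing the variance.

Now walk from the root to a uniformly random leaf, and let $\Delta^{(j)}$ be the vector met at depth $j$. An item is held by the node visited at that depth with probability at most $2^{-j}$. Summing two geometric series gives
$$\mathbb E\sum_j\min\big((\Delta^{(j)}_s)^2,\delta^2\big)\le\sum_i\sum_j\min(2^jw_{i,s}^2,\,2^{-j}\delta^2)\le4\delta\sum_iw_{i,s}.\tag{3}$$

*Upper estimates.* From the root down we define vectors $V\ge Y$, and we call $V-Y$ the *slack*. Each coordinate is in a *stage* $k\ge1$, with precision $\delta_k=\varepsilon^28^{-k}/4$. A *reset* sets $V$ to $Y+2\varepsilon$ rounded up to multiples of $\varepsilon$, and starts stage $1$ in all coordinates. We reset at the root.

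To pass from a node to its children, subtract $Y-Y'$ from $V$, obtaining $V'$. The subtracted vector consists of multiples of $\varepsilon$. Round each $\Delta_s$ towards zero to a multiple of its current precision, obtaining $\tilde\Delta$. Give the children $V'\pm\tilde\Delta$.

A coordinate *completes* stage $k$, and starts stage $k+1$, when its slack differs by at least $\varepsilon2^{-k}$ from its value at the start of the stage. When at least $d$ stages have been completed since the last reset, we reset at the current node.

During stage $k$ the slack moves by at most $\varepsilon2^{-k}+\delta_k\le2\varepsilon2^{-k}$. So it always lies in $[0,5\varepsilon]$, and a reset raises $V$ by at most $3\varepsilon$. At every node, after a possible reset, the stage numbers sum to less than $2d$, and $\|V\|_1\le7d$. Hence both $V$ and $V'$ have total binary length $O(d)$.

*Counting the resets.* In one step of the walk, the slack of a coordinate in stage $k$ changes by a symmetric amount of absolute value at most $\min(|\Delta_s|,\delta_k)$. These changes are martingale increments, and the periods spent in stage $k$ begin and end at stopping times. So the expected sum of the squared net changes over these periods equals the expected sum of the squared increments in them. By (3), this is at most $4\delta_k\sum_iw_{i,s}$.

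A completed period contributes at least $\varepsilon^24^{-k}$. The expected number of completions, over all coordinates and stages, is therefore at most
$$\sum_{k\ge1}\frac{4\delta_k4^k}{\varepsilon^2}\,\|w\|_1=\|w\|_1\le d.$$
Thus the expected number of resets below the root is at most $1$. Fix the coins so that this holds for the random walk alone.

*The short vectors.* At each node let $t$ be $3\varepsilon$ times the expected number of resets strictly below it, for a walk starting there. This is a multiple of $\varepsilon2^{-J}$ not exceeding $3\varepsilon J$. By construction, $V'+t$ is at least the average of $V+t$ over the two children.

Replace a node at depth $j$ by two nodes. The lower one carries $2^{-j}(V'+t)$ and joins the two children. The upper one carries $2^{-j}(V+t)$ and joins the lower one with a leaf carrying the removed item. Delete the subtrees without items and suppress the nodes with one child. All vectors are short, and the required inequalities hold. The error at the root is at most $\varepsilon+3\varepsilon+3\varepsilon$. ∎

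### 4.3 The main algorithm

Fix a pair $(K,\mu)$ from Lemma 4.2 and put $\theta=\varepsilon/d$. Take a $\theta/6$-separator for $\mu$, and partition the nodes of $\mathcal T$ into *atoms* as follows.

- Each node of the separator is an atom, called a *junction*.
- Each component with a junction below it is an atom.
- The other components with a common parent are merged greedily into atoms of weight below $\theta/3$, all but one of which weigh at least $\theta/6$.

There are $2^{O(\sqrt{\log n})}$ atoms. They form a tree in which every atom other than a junction has at most one child. List them in preorder.

A *region* is a union of $O(T)$ intervals of this list that has $O(T)$ open vertices and at most $10$ open groups. The constants come from the proof of Lemma 4.5. There are only $2^{O(T\sqrt{\log n})}=n^{o(1)}$ regions.

A *mixture* on a region is a convex combination of partial labelings with the same signature. If it has more than one member, each member must have free mass at most $2\theta$. Its *bound* is the vector of the maximum costs in the tracked coordinates and the average costs in the others.

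**Lemma 4.4.** *Let $U$ be a region and $v\ge n^{-2}$ a short vector. Suppose that a partial labeling of $U$ with a given signature has cost at most $v$, and that either its free mass is at most $\theta$ or $U$ is a single group. Then a mixture with this signature and bound at most $(1+2\varepsilon)v$ can be found in polynomial time.*

*Proof.* For a single group, the signature determines the partial labeling. Otherwise we generate the members one by one. For a member of cost $\varphi$, put $p=(\varphi_s/v_s-1-\varepsilon)_{s\notin K}$. Let $R$ be the sum of these vectors so far. Apply Lemma 3.1 to the constraints
$$\varphi_s\le v_s\ \ (s\in K),\qquad\sum_{s\notin K}\varphi_s\le\theta,\qquad\sum_{s\notin K}R_s^+\frac{\varphi_s}{v_s}\le\sum_{s\notin K}R_s^+ .$$
The assumed labeling satisfies all of them. The new member has $\langle R^+,p\rangle\le0$ and $\|p\|_2^2\le dn^4$. Consequently,
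$$\|(R+p)^+\|_2^2\le\|R^++p\|_2^2\le\|R^+\|_2^2+dn^4.$$
After $k=dn^4/\varepsilon^2$ steps we have $R\le\varepsilon k$. The uniform combination of the members is the required mixture. ∎

**Algorithm 1.** The core procedure for one profile and one pair $(K,\mu)$.

1. Run the procedure of Lemma 4.4 for every region $U$, signature $\pi$ and short vector $v\ge n^{-2}$. Whenever it returns a mixture, *accept* $(U,\pi,u)$ for all short vectors $u$ that are at least its bound.
2. Apply the following rules until nothing changes, storing one derivation of each accepted triple.
   - If $(U,\pi,u)$ is accepted, accept $(U,\pi,u')$ for all short $u'\ge u$.
   - Let $(U_1,\pi_1,u_1)$ and $(U_2,\pi_2,u_2)$ be accepted, where $U_1,U_2$ are disjoint, their union is a region, and the signatures combine to $\pi$. Accept $(U_1\cup U_2,\pi,u)$ for all short $u\ge u_1+u_2$.
3. Among the accepted triples $(\mathcal T,\pi,u)$, if any, choose one with the least $\|u\|_\infty$. Return the mixtures in its derivation.

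**Lemma 4.5.** *For the pair $(K,\mu)$ guaranteed by Lemma 4.2, the algorithm accepts a triple $(\mathcal T,\pi,u)$ with $u\le1+O(\varepsilon)$.*

*Proof.* Take the labeling from Lemma 4.2. In this proof, weight means free mass in that labeling. An atom other than a junction weighs at most $\theta/3$. We split a set $U$ of atoms, of weight $W$, in two rounds.

*First round.* The *cone* of a junction $x$ is its subtree if $x$ is a group, and its subtree without $x$ if $x$ is a vertex. A cone is an interval of atoms. It has at most one open node, which is a vertex.

Visit the junctions from the bottom up. Whenever the atoms of $U$ still remaining in the cone of $x$ weigh more than $W/T$, remove them as one part. At most $T$ parts are removed, and the remainder is a further part of weight at most $W/T$. Compared with $U$, any union of the parts needs $O(T)$ more intervals, has at most $T$ more open vertices, and has no new open group.

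*Second round.* Consider the part removed at $x$. Its intersection with the subtree of any child atom of $x$ weighs at most $W/T+\theta/3$. This holds because the child is a junction that was already visited, or has at most one child, which is such a junction.

Divide the children of $x$ into at most $T+1$ consecutive runs, each contributing weight at most $2W/T+\theta/3$. The runs define the new parts. If $x$ is a group belonging to $U$, it forms one more part and is never split again. Any union of the new parts needs $O(T)$ more intervals. It has at most one new open vertex and one new open group.

Start with $\mathcal T$ and apply the two rounds recursively ten times, dropping empty parts. At each splitting, every union of the resulting parts is a region. A final part is a single group or weighs at most
$$2d(2/T)^{10}+2\theta/3\le\theta,$$
since $T^{10}\ge\log^{5/2}n$ and $n$ is large.

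We give every part the signature induced by our labeling. For a final part of cost $\varphi$, round $\varphi+n^{-2}$ up to a short vector $v$ by Lemma 4.3 with $r=1$. Round $(1+2\varepsilon)v$ up in the same way. By Lemma 4.4, the resulting triple is accepted.

Now undo the twenty rounds. At each splitting, apply Lemma 4.3 to the vectors accepted for its parts. Every node of the resulting binary tree corresponds to a union of parts, hence to a region. So step 2 accepts all the corresponding triples.

Each of these 22 layers of applications acts on disjoint parts. It therefore increases the largest coordinate of the total by a factor of at most $1+28\varepsilon$. There are at most $3n$ final parts, so
$$u\le(1+2\varepsilon)(1+28\varepsilon)^{22}(1+6\varepsilon+3/n)=1+O(\varepsilon).$$
In particular, all sums stay below $2$, as Lemma 4.3 requires. ∎

**Theorem 4.6.** *For fixed $\varepsilon$, if a profile admits a labeling of cost at most $1+5\varepsilon$, then a labeling of cost $1+O(\varepsilon)$ can be found in polynomial time.*

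*Proof.* Run Algorithm 1 for all listed pairs $(K,\mu)$. There are polynomially many pairs, regions, signatures and short vectors, so this takes polynomial time. By Lemma 4.5 we obtain mixtures on a partition of $\mathcal T$ whose bounds sum to at most $1+O(\varepsilon)$. Their signatures combine, so any choice of one member from each mixture gives a labeling. Any such choice respects the bound in the tracked coordinates.

Regard the coefficients of the mixtures as variables. They satisfy a linear program with one equation per mixture and at most $d$ inequalities, one for each untracked coordinate. In a basic feasible solution, at most $d$ mixtures have more than one nonzero coefficient. Choose an arbitrary member in each of these, and the member with coefficient $1$ in each of the others. Each untracked coordinate grows by at most $2d\theta=2\varepsilon$. ∎

## 5 Uniform machines

**Theorem 5.1.** *For every fixed $\varepsilon>0$, an $\varepsilon$-complete list of colorings of a block graph can be computed in deterministic polynomial time.*

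*Proof.* For each profile from Lemma 2.1, run the algorithm of Theorem 4.6. Whenever it finds a labeling within the guaranteed cost, convert it by Lemma 2.2 and list the coloring.

For every pattern $\lambda$, one of the listed colorings uses its $i$-th color at most $(1+O(\varepsilon))\lambda_i$ times, for all $i$. Sorting the class sizes preserves these inequalities. It remains to start with $\varepsilon$ smaller by a constant factor. The random choices in Lemma 4.3 occur only in the analysis. ∎

**Theorem 5.2.** *There is a PTAS for $Q|G=\textit{block graph},p_j=1|C_{\max}$, with the number of machines and their speeds part of the input. The same holds for the total completion time $\sum C_j$, and for the $\ell_p$ norm of the machine completion times for every fixed $p\ge1$.*

*Proof.* Compute an $\varepsilon$-complete list, and discard the colorings with more than $m$ colors. For each remaining coloring, put its $i$-th largest class on the $i$-th fastest machine. Return the best schedule. If no coloring remains, no schedule exists.

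For all three criteria, an exchange argument gives an optimal schedule whose loads $\lambda_1\ge\lambda_2\ge\cdots$ are in the order of the speeds. Some schedule we consider has load at most $(1+\varepsilon)\lambda_i$ on every machine $i$. It is within a factor $1+\varepsilon$ of the optimum for the makespan and the norms. A machine with speed $s$ and load $\ell$ contributes $\ell(\ell+1)/(2s)$ to $\sum C_j$, so for that criterion the factor is at most $(1+\varepsilon)^2$. ∎

The degree of the polynomial in Theorem 5.1 must depend on $\varepsilon$. Let $\varepsilon<1$ and $k=\lceil1/\varepsilon\rceil-1$. Every partition of $n$ into parts of size at most $k$ is a pattern of the edgeless graph. It can be matched only by itself, since no class may grow. An $\varepsilon$-complete list for this graph therefore has $\Omega(n^{k-1})$ members.

## 6 Open problems

The lower bound above concerns the whole list. For one given set of speeds, we do not know whether there is a scheme with running time $f(\varepsilon)n^{O(1)}$. We made no attempt to optimize the exponent, which is far too large for practical use, and we ran no experiments. It would be interesting to determine how the size of the shortest $\varepsilon$-complete list depends on $\varepsilon$. Finally, Lemmas 2.2, 4.1 and 4.2 use the fact that every group has a single top. Does Theorem 5.1 extend to chordal graphs whose maximal cliques intersect in a bounded number of vertices?
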